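\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{On a second phase transition in spline regression:\\ the limits of convex penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Gaussian sequence model with unit variance, let $\Theta(d,d_0,k)$ be the class of free-knot splines of degree $d$, smoothness $d_0$ and at most $k$ pieces. Shen, Han and Han showed that its minimax risk is $k\log\log(16n/k)$ for $2\le k\le k_0=\lfloor(d+1)/(d-d_0)\rfloor+1$, and attained this rate by non-convex least squares. We determine when non-convexity is needed. If $\hth_g$ denotes least squares with penalty $g$, then
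\[
\inf_{g\ \mathrm{convex}}\ \sup_{\theta\in\Theta(d,d_0,k)}\E_\theta\|\hth_g-\theta\|^2\asymp_d
\begin{cases}
k\log\log(16n/k), & 2\le k\le k_1,\\
k\log(en/k), & k\ge 2,\ k>k_1,
\end{cases}
\]
with a new boundary $k_1=\lfloor(d-1)/(d-d_0)\rfloor+1$. Under the $d$-monotone shape constraint the transition is in the degree. For monotone and convex signals $(d\le1)$, no convex penalty improves on $k\log(en/k)$. For every $d\ge2$, one explicit second-order cone program attains the minimax rate $k\log\log(16n/k)$ for all $k$ at once, through an oracle inequality with leading constant one.
\end{abstract}

\section{Introduction}

\subsection{Overview}

Suppose that we observe
\begin{equation}\label{eq:model}
Y=\theta_0+\sigma\eps,\qquad \eps\sim N(0,I_n),
\end{equation}
where $\sigma$ is known and $\theta_0$ lists the values of an unknown function on a regular grid. Let $\Theta(d,d_0,k)$ be the class of sampled splines of degree $d$ with $d_0\in\{-1,\dots,d-1\}$ continuous derivatives and at most $k$ pieces, the knots being free. Let $\Theta^*(d,k)\subset\Theta(d,d-1,k)$ be the $d$-monotone subclass, in which the $d$-th derivative is non-decreasing.

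Shen, Han and Han \cite[Theorem 2.1, Proposition 2.2]{SHH} proved that
\begin{equation}\label{eq:SHH}
\inf_{\widetilde\theta}\sup_{\theta\in\Theta(d,d_0,k)}\E_\theta\|\widetilde\theta-\theta\|^2\asymp_d
\begin{cases}
\sigma^2k\log\log(16n/k), & 2\le k\le k_0,\\
\sigma^2k\log(en/k), & k>k_0,
\end{cases}
\qquad k_0\equiv\Big\lfloor\frac{d+1}{d-d_0}\Big\rfloor+1.
\end{equation}
Extending \cite{GHZ}, they also attained the faster rate over $\Theta^*(d,k)$ for every $k$. Their estimators minimize the residual sum of squares over these non-convex classes, and they presented the results as support for $\ell_0$ methods as alternatives to $\ell_1$ and $\ell_2$ penalties.

The evidence on the convex side concerns particular procedures. Trend filtering needs well-spaced knots to approach these rates, and it misses the iterated logarithm for a single jump \cite{FG,GLCS,OvdG}. The isotonic least squares estimator (LSE) misses it too \cite{GHZ}. These facts do not say whether the fault lies with those procedures or with convexity itself. To decide, we optimize over all penalties. A \emph{convex penalty} is a proper closed convex function $g:\R^n\to(-\infty,\infty]$, so convex constraints are included. Put
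\begin{equation}\label{eq:prox}
\hth_g\equiv\argmin_{\theta\in\R^n}\Big\{\frac12\|Y-\theta\|^2+\sigma g(\theta)\Big\},
\qquad
R_{\rm cvx}(\Theta)\equiv\inf_g\sup_{\theta\in\Theta}\E_\theta\|\hth_g-\theta\|^2 .
\end{equation}

Our first main result is that $R_{\rm cvx}$ has its own phase transition. For $k\ge2$,
\begin{equation}\label{eq:main1}
R_{\rm cvx}\big(\Theta(d,d_0,k)\big)\asymp_d
\begin{cases}
\sigma^2k\log\log(16n/k), & k\le k_1,\\
\sigma^2k\log(en/k), & k>k_1,
\end{cases}
\qquad k_1\equiv\Big\lfloor\frac{d-1}{d-d_0}\Big\rfloor+1.
\end{equation}
Thus \emph{non-convexity is necessary for the minimax rate exactly when $k_1<k\le k_0$}. For ordinary cubic splines, a convex penalty can attain $\log\log n$ with two or three pieces. With four or five pieces the minimax rate is still $\log\log n$, but every convex penalty pays $\log n$. From six pieces on, the two rates agree again.

Our second main result concerns the shape constraint. For $k\ge2$,
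\begin{equation}\label{eq:main2}
R_{\rm cvx}\big(\Theta^*(d,k)\big)\asymp_d
\begin{cases}
\sigma^2k\log(en/k), & d\in\{0,1\},\\
\sigma^2k\log\log(16n/k), & d\ge2.
\end{cases}
\end{equation}
So \emph{monotonicity and convexity, the two classical constraints, are the only ones in this family for which convex penalties lose}.

For $d\ge2$ the optimal penalty is explicit. It is a weighted trend filtering penalty from which local variances of the knot locations are subtracted at every dyadic scale. The estimator needs neither the value of $k$ nor well-spaced knots, and it satisfies an oracle inequality with leading constant one. We know of no earlier polynomial-time estimator with this rate for $d\ge2$ and unrestricted $k$. We also prove the matching lower bound over all estimators, which \cite[Remark 3.5]{SHH} left open for $d\ge3$.

Optimization over convex regularizers has been studied in other settings. Barriers for regression with random design in the proportional regime appear in \cite{CM,TYR}. Optimal regularizers for restricted isometry and likelihood criteria are studied in \cite{TGV,LOSC}. Those works do not address \eqref{eq:main1} or \eqref{eq:main2}. Our upper bounds start from the subdifferential risk bound of \cite{OH}.

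Sections \ref{sec:noshape} and \ref{sec:shape} state the results without and with the shape constraint. Section \ref{sec:tools} collects general tools, and Sections \ref{sec:proof1} and \ref{sec:proof2} prove the upper bounds. The lower bounds and one technical lemma are proved in the Appendix.

\subsection{Notation}

We write $[a;b]\equiv\{a,\dots,b\}$ and $(a;b]\equiv\{a+1,\dots,b\}$. A dyadic number is one of $1,2,4,\dots$. Unless stated otherwise, a polynomial has degree at most $d$, and functions are identified with their vectors of values. The standard Gaussian measure is $\gamma$, or $\gamma_E$ on a subspace $E$. For a closed convex set $K$, let $h_K(\theta)\equiv\sup_{z\in K}\ip{z}{\theta}$. The subdifferential $\partial h_K(\theta)$ is the set of maximizers.

The constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $d$. We assume throughout that $k\le n$ and that $n$ exceeds a constant depending on $d$.

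\section{General-order spline regression with a convex penalty}\label{sec:noshape}

We use the classes of \cite{SHH}, with the design rescaled to the integers. A \emph{$(d,d_0,k)$-spline} is a function $f$ on $(0,n]$ with $d_0$ continuous derivatives that is a polynomial on each interval $(n_{i-1},n_i]$. Here $0=n_0<\dots<n_j=n$ are integers, $j\le k$, and $n_i-n_{i-1}\ge d+1$. The value $d_0=-1$ allows jumps. The \emph{knots} are $n_1,\dots,n_{j-1}$, and $\Theta(d,d_0,k)$ is the set of vectors $(f(1),\dots,f(n))$.

One of our penalties lives on a binary tree. Its \emph{nodes of size $2^a$}, for $0\le a\le\lceil\log_2n\rceil$, are the non-empty sets $(2^ai;2^a(i+1)]\cap[1;n]$. Let $\Pi_I$ project onto the vectors that are polynomial on $I$ and zero elsewhere. For a non-leaf node $I$ with halves $I_-,I_+$, of which the second may be empty, put $Q_I\equiv\Pi_{I_-}+\Pi_{I_+}-\Pi_I$. The $Q_I$ and $\Pi_{[1;n]}$ are mutually orthogonal projections of rank at most $d+1$, and they sum to the identity. Define
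\begin{equation}\label{eq:tree}
K_{\rm tree}\equiv\Big\{z:\ \Pi_{[1;n]}z=0,\quad \sum_{I\in\mathcal T}\|Q_Iz\|^2\le(2d+12)|\mathcal T|\ \text{ for all }\mathcal T\Big\},
\end{equation}
where $\mathcal T$ runs over the sets of non-leaf nodes that are closed under taking parents.

\begin{theorem}\label{thm:noshape}
\emph{(i)} The penalty $g=h_{K_{\rm tree}}$ satisfies, for all $\theta_0\in\R^n$ and all $d_0$ and $k$,
\[
\E_{\theta_0}\|\hth_g-\theta_0\|^2\le\inf_{\theta\in\Theta(d,d_0,k)}\|\theta-\theta_0\|^2+C\sigma^2k\log(en/k).
\]
\emph{(ii)} If $2\le k\le k_1$, there is a convex penalty $g$ such that, for all $\theta_0\in\R^n$,
\[
\E_{\theta_0}\|\hth_g-\theta_0\|^2\le\inf_{\theta\in\Theta(d,d_0,k)}\|\theta-\theta_0\|^2+C\sigma^2k\log\log(16n/k).
\]
\end{theorem}

An estimator is \emph{nonexpansive} if it is a $1$-Lipschitz function of $Y$. Every $\hth_g$ is a proximal map and is therefore nonexpansive. The lower bound uses only this property.

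\begin{proposition}\label{prop:noshape}
If $k\ge2$ and $k>k_1$, every nonexpansive estimator $\widetilde\theta$ satisfies
\[
\sup_{\theta\in\Theta(d,d_0,k)}\E_\theta\|\widetilde\theta-\theta\|^2\ge c\sigma^2k\log(en/k).
\]
\end{proposition}

Together with the lower bound in \eqref{eq:SHH}, these two results give \eqref{eq:main1}. They are proved in Section \ref{sec:proof1} and Appendix \ref{app:lower}.

\begin{remark}
Part (i) is assembled from familiar ingredients: Alpert's multiwavelets \cite{Alpert}, the tree sparsity behind dyadic CART \cite{Donoho,CG}, and a convex relaxation of the kind studied in \cite{OB}. The main content of this section is the boundary $k_1$, that is, part (ii) and Proposition \ref{prop:noshape}.
\end{remark}

\begin{remark}
In part (i), $Y-\hth_g$ is the projection of $Y$ onto $\sigma K_{\rm tree}$. The inequalities in \eqref{eq:tree} hold if and only if there are $u_I\ge0$, vanishing at the root, with $\|Q_Iz\|^2+u_{I_-}+u_{I_+}\le2d+12+u_I$ for every non-leaf $I$. This is a program with $O(n)$ convex quadratic constraints. Part (ii) is an existence statement, and its proof gives no closed form for $g$.
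\end{remark}

The form of $k_1$ can be explained as follows. Counted with multiplicity, a spline has $j=(k-1)(d-d_0)$ knots, and
\[
k\le k_0\iff j\le d+1,\qquad\qquad k\le k_1\iff j\le d-1.
\]
When $j\le d+1$ knots gather near a point $\tau$, they can imitate the singularity $(t-\tau)_+^{d+1-j}$. As a function of $\tau$, its inner product with the noise behaves like a Brownian motion integrated $d+1-j$ times. A convex penalty with small bias has small subgradients. At a typical $\tau$, it can therefore oppose a displacement of the knot only at second order. This suffices when the random function is twice differentiable, which is the condition $j\le d-1$. Otherwise the noise wins at each of about $\log n$ scales.

\section{General-order splines with shape constraint}\label{sec:shape}

\subsection{Monotone and convex regression}

For $d\le1$, the minimax risk over $\Theta^*(d,k)$ has order $\sigma^2k\log\log(16n/k)$ \cite{GHZ,SHH}. Convex penalties cannot reach it.

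\begin{proposition}\label{prop:shape}
Let $d\in\{0,1\}$ and $k\ge2$. Every nonexpansive estimator $\widetilde\theta$ satisfies
\[
\sup_{\theta\in\Theta^*(d,k)}\E_\theta\|\widetilde\theta-\theta\|^2\ge c\sigma^2k\log(en/k).
\]
\end{proposition}

This bound is attained by Theorem \ref{thm:noshape}(i), and also by the ordinary isotonic and convex LSEs \cite{Bellec}. The logarithm in the adaptive risk of those two estimators therefore cannot be removed by any convex modification.

\subsection{Higher-order shape constraints}

Let $d\ge2$ and $N\equiv n-d$. Write $D$ for the difference operator of order $d+1$,
\[
(D\theta)_\tau\equiv\sum_{i=0}^{d+1}(-1)^{d+1-i}\binom{d+1}{i}\theta_{\tau+i},\qquad \tau\in[1;N-1].
\]
Fix a smooth $\chi\ge0$ that is supported in $[-1,1]$, equals one on $[-1/4,1/4]$, and satisfies $\sum_{j\in\mathbb Z}\chi(t-j)=1$. For dyadic $\rho$ and integers $1\le j\le N/\rho-1$, put $\chi_{\rho,j}(t)\equiv\chi(t/\rho-j)$. Let
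\[
\omega(r)\equiv r^{d+1/2}\sqrt{\log\log(16r)},\qquad r\ge1.
\]
Define $g^*(\theta)\equiv\infty$ unless $D\theta\ge0$, and otherwise
\begin{equation}\label{eq:gstar}
g^*(\theta)\equiv\lambda\sum_{\rho,j}\omega(\rho)\,\max_{x\in\R}\ \sum_\tau\chi_{\rho,j}(\tau)\Big\{5-\Big(\frac{\tau-x}{\rho}\Big)^2\Big\}(D\theta)_\tau .
\end{equation}
Each term is a maximum of linear functions, so $g^*$ is a convex penalty.

\begin{theorem}\label{thm:shape}
Let $d\ge2$, and let $\lambda=\lambda(d)$ be a sufficiently large constant. For all $\theta_0\in\R^n$,
\[
\E_{\theta_0}\|\hth_{g^*}-\theta_0\|^2\le\min_{1\le k\le n}\Big\{\inf_{\theta\in\Theta^*(d,k)}\|\theta-\theta_0\|^2+C\sigma^2k\log\log(16n/k)\Big\}.
\]
Conversely, for every $k\ge2$ and every estimator $\widetilde\theta$,
\[
\sup_{\theta\in\Theta^*(d,k)}\E_\theta\|\widetilde\theta-\theta\|^2\ge c\sigma^2k\log\log(16n/k).
\]
\end{theorem}

The upper bound is proved in Section \ref{sec:proof2}. Both lower bounds of this section are proved in Appendix \ref{app:lower}.

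\begin{remark}
Put $m_i\equiv\sum_\tau\chi_{\rho,j}(\tau)(\tau/\rho-j)^i(D\theta)_\tau$. The maximum in \eqref{eq:gstar} equals $5m_0-m_2+m_1^2/m_0$, with $0/0\equiv0$. Hence $\hth_{g^*}$ solves a second-order cone program with $O(n)$ cones and $O(n\log n)$ non-zero coefficients. For comparison, efficient computation of $\ell_0$-constrained splines of general smoothness is left open in \cite[Remark 2.6]{SHH}.
\end{remark}

\begin{remark}
In \cite[Remark 3.3]{SHH}, the leading constant one of a convex method is contrasted with the iterated logarithm of a non-convex one. Theorem \ref{thm:shape} obtains both when $d\ge2$. By Proposition \ref{prop:shape}, no convex penalty does so when $d\le1$.
\end{remark}

\section{Risk bounds through subdifferentials}\label{sec:tools}

For a closed set $A$ in a Euclidean space, let $\delta(A)\equiv\E\dist^2(\eps,A)$, where $\eps$ is standard Gaussian in that space and $\delta(\emptyset)\equiv\infty$. Clearly $\delta(A\times B)=\delta(A)+\delta(B)$. If $A$ lies in a subspace $E$, then for every vector $v$,
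\begin{equation}\label{eq:tal}
\delta(v+A)\le2\|v\|^2+2\operatorname{codim}E+4\log\big(1/\gamma_E(A)\big).
\end{equation}
Indeed, by Talagrand's inequality \cite{Tal}, $\gamma_E$ and $\gamma_E(\cdot\mid A)$ can be coupled with mean squared distance at most $2\log(1/\gamma_E(A))$.

The next bound is standard; see \cite{OH,Bellec}.

\begin{lemma}\label{lem:oracle}
For every convex penalty $g$ and all $\theta,\theta_0\in\R^n$,
\[
\E_{\theta_0}\|\hth_g-\theta_0\|^2\le\|\theta-\theta_0\|^2+\sigma^2\delta(\partial g(\theta)).
\]
\end{lemma}

\begin{proof}
Let $s\in\partial g(\theta)$. Monotonicity of $\partial g$ gives $\ip{Y-\hth_g-\sigma s}{\hth_g-\theta}\ge0$. Hence
\[
\|\hth_g-\theta_0\|^2-\|\theta-\theta_0\|^2\le2\sigma\ip{\eps-s}{\hth_g-\theta}-\|\hth_g-\theta\|^2\le\sigma^2\|\eps-s\|^2 .
\]
Minimize over $s$ and take expectations.
\end{proof}

The following union bound is a technical device, needed only for Theorem \ref{thm:noshape}(ii). It is proved in Appendix \ref{app:union}.

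\begin{lemma}\label{lem:union}
Let $\Theta=\Theta_1\cup\dots\cup\Theta_M$, and let $g_m$ be convex penalties with $\delta(\partial g_m(\theta))\le R$ on $\Theta_m$. Then some convex penalty $g$ satisfies $\delta(\partial g(\theta))\le6R+4\log M$ on $\Theta$.
\end{lemma}

\section{Proof of Theorem \ref{thm:noshape}}\label{sec:proof1}

\subsection{Proof outline}

By Lemma \ref{lem:oracle}, it suffices to bound $\delta(\partial g(\theta))$ at every spline $\theta$. Part (i) pays a constant for each node that contains a knot, which means about $\log n$ nodes per knot.

For part (ii), we show that a whole chain of nodes around one cluster of knots can be crossed at constant cost. Moving the cluster by a relative distance $\Delta$ rotates a vector of $d+1$ moments by an angle of order at least $\Delta$. The Euclidean norm of that vector then supplies a margin of order $\Delta^2$. When $k\le k_1$, the noise is also of order $\Delta^2$. This argument needs a coarse description of the spline. There are only $(\log n)^C$ descriptions, and Lemma \ref{lem:union} combines them.

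\subsection{The logarithmic bound}

\begin{proof}[Proof of Theorem \ref{thm:noshape}(i)]
Fix $\theta\in\Theta(d,d_0,k)$, and let $\mathcal T_0$ be the set of non-leaf nodes that contain a knot. Then
\[
|\mathcal T_0|\le\sum_{a\le\lceil\log_2n\rceil}\min\{k,\lceil n/2^a\rceil\}\lesssim k\log(en/k),
\]
and $Q_I\theta=0$ for $I\notin\mathcal T_0$. Choose $z^0\in\partial g(\theta)$. We may set $Q_Iz^0=0$ for $I\notin\mathcal T_0$, and then $\|z^0\|^2\lesssim|\mathcal T_0|$.

Let $E$ be the sum of the ranges of the $Q_I$ with $I\notin\mathcal T_0$. Its codimension is at most $(d+1)(|\mathcal T_0|+1)$. These nodes form at most $|\mathcal T_0|+1$ trees. Let $A$ consist of the $z\in E$ that satisfy the inequalities of \eqref{eq:tree} within each of these trees. Then $z^0+A\subset\partial g(\theta)$.

A binary tree has at most $4^j$ rooted subtrees with $j$ nodes. By the chi-square Chernoff bound, the inequalities for one tree fail with $\gamma_E$-probability at most
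\[
\sum_{j\ge1}4^j\,2^{j(d+1)/2}e^{-(2d+12)j/4}\le\frac12 .
\]
Different trees are independent, so $\gamma_E(A)\ge2^{-|\mathcal T_0|-1}$. Now apply \eqref{eq:tal} and Lemma \ref{lem:oracle}.
\end{proof}

\subsection{Groundwork}

In the rest of this section $2\le k\le k_1$. Thus $d\ge2$ and $(k-1)(d-d_0)\le d-1$.

Let $I$ be an integer interval. Say that a set $\mathcal C\subset\R^I$ \emph{costs at most $R$} if there is a closed convex $K\subset\R^I$ that contains $0$, is orthogonal to the polynomials, and satisfies $\delta(\partial h_K(\theta))\le R$ for all $\theta\in\mathcal C$. Two rules are immediate.
\begin{itemize}
\item[(R1)] The polynomials on $I$ cost at most $d+1$: take for $K$ their orthogonal complement. This covers all of $\R^I$ when $I$ is a single point.
\item[(R2)] Costs add under products over adjacent intervals: take the product of the sets $K$.
\end{itemize}

On $I$, a $(d,d_0,k)$-spline can be written as
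\begin{equation}\label{eq:rep}
f(t)=P(t)+\mu[(t-\cdot)_+^d],\qquad \mu[S]\equiv\sum_{\tau}\sum_{a<d-d_0}c_{\tau,a}S^{(a)}(\tau),
\end{equation}
where $P$ is a polynomial and $\tau$ runs over the knots in $I$. We discard knots whose coefficients all vanish. Suppose that some knot remains, and let $x$ be the first. Put
\[
m_i\equiv\mu[(\cdot-x)^i],\qquad A(r)\equiv\max_{0\le i\le d-2}|m_i|r^{-i}.
\]
An index that attains this maximum is \emph{dominant at scale $r$}.

\begin{lemma}\label{lem:moment}
If the knots in $I$ lie in a real interval $V$ of length at most $r$, then for all $S\in C^{d-2}$,
\[
|\mu[S]|\lesssim A(r)\max_{i\le d-2}r^i\sup_V|S^{(i)}|.
\]
In particular, $A(r)>0$.
\end{lemma}

\begin{proof}
List each knot $d-d_0$ times, giving $\tau_1,\dots,\tau_j$ with $j\le d-1$. The functional $\mu$ takes the same value on $S$ as on its Hermite interpolant
\[
\sum_{i<j}S[\tau_1,\dots,\tau_{i+1}]\prod_{a\le i}(\cdot-\tau_a).
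\]
The $i$-th divided difference is at most $\sup_V|S^{(i)}|$ in absolute value. Expanding the $i$-th product around $x$ shows that $\mu$ maps it to $O(A(r)r^i)$.
\end{proof}

\subsection{Key estimates}

Let $\kappa=\kappa(d)$ be a large integer. Consider the following situation.
\begin{itemize}
\item[(Z1)] We have $h\ge1$, $r\ge\kappa h$, and $[x_0-2r,x_0+2r]\subset\conv I$.
\item[(Z2)] $\mathcal J$ is a family of integer intervals with at most $h$ points each. They lie in $[x_0-r/\kappa,x_0+r/\kappa]$, at mutual distances at least $\kappa h$.
\item[(Z3)] For $J\in\mathcal J$, $\mathcal F_J$ is a set of splines that have a knot in $J$ and none in $I\setminus J$. A single index $l$ is dominant at both scales $h$ and $r$ for all these splines.
\end{itemize}
For such a spline $f$, define
\[
v(f)\equiv\big(\mu[((\cdot-x_0)/r)^a]\big)_{a=0}^d,\qquad u(f)\equiv v(f)/\|v(f)\|.
\]
Lemma \ref{lem:moment} and the binomial formula give $\|v(f)\|\asymp A(r)$. Below, primes mark the quantities attached to a second spline $f'$.

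\begin{lemma}\label{lem:angle}
Let $f\in\mathcal F_J$ and $f'\in\mathcal F_{J'}$ with $J\ne J'$, and put $\Delta\equiv|x-x'|/r$. Then $\|u(f)-u(f')\|\ge c\Delta$.
\end{lemma}

\begin{proof}
Constants in this proof do not depend on $\kappa$. We have $\kappa h/r\le\Delta\le2/\kappa$. Let $p\equiv((\cdot-x)/r)^{l+1}$. Since $l$ is dominant at scale $h$, Lemma \ref{lem:moment} gives $|m_{l+1}|\le Ch|m_l|$. Since $l$ is also dominant at scale $r$,
\[
|\mu[p]|=|m_{l+1}|r^{-l-1}\le CA(r)\Delta/\kappa .
\]
On the other hand,
\[
\mu'[p]=\sum_{i=0}^{l+1}\binom{l+1}{i}\frac{m_i'}{r^i}\Big(\frac{x'-x}{r}\Big)^{l+1-i}.
\]
The term $i=l$ has absolute value $(l+1)A'(r)\Delta$. The terms $i<l$ are at most $CA'(r)\Delta^2$, and the term $i=l+1$ is at most $CA'(r)\Delta/\kappa$. So $|\mu'[p]|\ge A'(r)\Delta/2$ for large $\kappa$.

Let $b$ be the coefficient vector of $p$ in the basis $((\cdot-x_0)/r)^a$. Then $\|b\|\le C$, and we have shown that $|\ip{b}{u(f)}|\le C\Delta/\kappa$ and $|\ip{b}{u(f')}|\ge c\Delta$. The claim follows for large $\kappa$.
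\end{proof}

\begin{lemma}\label{lem:zoom}
Assume \emph{(Z1)--(Z3)}. If the restriction of each $\mathcal F_J$ to $J$ costs at most $R$, then the restriction of $\bigcup_J\mathcal F_J$ to $I$ costs at most $R+C$.
\end{lemma}

\begin{proof}
\textbf{(Step 1).} There is a linear map $L:\R^I\to\R^{d+1}$ with $\|L\|\le C$ that annihilates polynomials, ignores the coordinates in every $J\in\mathcal J$, and satisfies $Lf=r^{d+1/2}v(f)$ on $\bigcup_J\mathcal F_J$.

To construct it, fit a polynomial by least squares on the integers of $[x_0+r,x_0+2r]$, and subtract the corresponding fit on $[x_0-2r,x_0-r]$. Each interval contains at least $d+1$ integers. By equivalence of norms on polynomials (cf.\ \cite[Lemma E.1]{SHH}), the coefficients of the difference in the basis $((t-x_0)/r)^a$ are at most $Cr^{-1/2}$ times the norm of the input. For the spline \eqref{eq:rep}, the difference is
\[
\mu[(t-\cdot)^d]=r^d\sum_{a=0}^d(-1)^a\binom da v_a(f)\Big(\frac{t-x_0}{r}\Big)^{d-a}.
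\]
Rescaling the coefficients gives $L$.

\textbf{(Step 2).} Fix $J$. Let $E\subset\R^{I\setminus J}$ consist of the vectors that are orthogonal to polynomials on each side of $J$. Its codimension is $2d+2$. Let $B_J$ be the set of $z\in E$ with
\[
\Big|\sum_{i>\tau}z_i\Big|\le C_1\sqrt r\qquad\text{whenever }|\tau-x_0|\le r.
\]
Up to sign, each of these sums equals a sum over at most $2r$ indices adjacent to $J$. The projection of a standard Gaussian vector onto $E$ differs from it by a vector of mean squared norm $2d+2$. Kolmogorov's maximal inequality and Cauchy--Schwarz therefore give $\gamma_E(B_J)\ge1/2$ for large $C_1$.

Take $z\in B_J$, and let $S(\tau)\equiv\sum_iz_i(i-\tau)_+^d$. This function is $C^{d-1}$ and vanishes on a neighborhood of $\conv J$. Moreover $|S^{(d)}|\lesssim\sqrt r$ almost everywhere on $[x_0-r,x_0+r]$. Let $f,f',\Delta$ be as in Lemma \ref{lem:angle}. Integrating from $x$ gives $r^i|S^{(i)}|\lesssim r^{d+1/2}\Delta^{d-i}$ on $\conv J'$. Lemma \ref{lem:moment} involves only $i\le d-2$, so
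\begin{equation}\label{eq:noise}
|\ip{z}{f'}|=|\mu'[S]|\le C\Delta^2\|Lf'\|.
\end{equation}
This is where the boundary $k_1$ is used.

\textbf{(Step 3).} Let $K_J$ witness the cost of $\mathcal F_J$ on $J$. For $f\in\mathcal F_J$, put $G(f)\equiv h_{K_J}(f|_J)+\Lambda\|Lf\|$, where $\Lambda$ is a large constant. Both terms are non-negative. Let $K$ be the set of $s\in\R^I$ that are orthogonal to polynomials and satisfy $\ip{s}{f'}\le G(f')$ for all $f'\in\bigcup_J\mathcal F_J$. It is closed and convex, and it contains $0$.

Fix $f\in\mathcal F_J$, and consider
\[
s=y+z+\Lambda L^\top u(f),\qquad y\in\partial h_{K_J}(f|_J),\quad z\in B_J .
\]
All three terms are orthogonal to polynomials. If $f'\in\mathcal F_J$, then $\ip{z}{f'}=0$. Hence $\ip{s}{f'}\le G(f')$, with equality at $f'=f$. If $f'\in\mathcal F_{J'}$ with $J'\neq J$, then $\ip{y}{f'}=0$, because $f'$ is a polynomial on $J$. By \eqref{eq:noise} and Lemma \ref{lem:angle},
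\[
\ip{s}{f'}\le\|Lf'\|\big\{C\Delta^2+\Lambda(1-c^2\Delta^2/2)\big\}\le\Lambda\|Lf'\|\le G(f').
\]
Thus $s\in\partial h_K(f)$. The vector $\Lambda L^\top u(f)$ has bounded norm and vanishes on $J$. The product rule for $\delta$ and \eqref{eq:tal} now give $\delta(\partial h_K(f))\le R+C$.
\end{proof}

\subsection{Main proof}

\begin{proof}[Proof of Theorem \ref{thm:noshape}(ii)]
Fix a spline with at least one knot. Give each node that contains a knot a \emph{label}: the smallest dominant index of its knots, at the scale equal to the size of the node. A \emph{segment} consists of all nodes that have the same set of knots and the same label.

The nodes with a given set of knots form a path. Along this path the label is monotone, since $\log|m_i|-i\log r$ is affine in $\log r$. So each segment is a path. The sets of knots that occur are nested or disjoint, so there are fewer than $2k$ of them. Hence there are at most $2k(d-1)\le 2d^2$ segments.

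We now define the \emph{type} of the spline. For a segment with top node $I$ and bottom node $J$, record its label, the size of $I$, and the size $h$ of $J$. Record also which segment, if any, starts at each half of $J$. Let $b$ be the distance from $J$ to the nearer end of $I$, and record which end that is. Then proceed as follows.
\begin{itemize}
\item[(a)] If $b<16\kappa h$, record how many nodes of size $h$ lie between $J$ and that end.
\item[(b)] Otherwise, record the dyadic $r$ with $4r\le b<8r$. Choose $x_0$ within $r/(2\kappa)$ of $\min J$ whose distance from that end is an integer multiple of $r/\kappa$, and record the multiple. Finally, record modulo $\kappa+1$ the index of $J$ among the nodes of size $h$.
\end{itemize}
The polynomials form one more type. Each record takes $O(\log n)$ values and there are $O(1)$ records. So there are at most $(\log n)^C$ types.

Fix a type, one of its segments, and a node $I$. Consider the splines of that type for which the segment starts at $I$. We claim that their restrictions to $I$ cost at most $C$ times the number of segments at or below the given one.

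We argue by induction from the leaves. First fix the bottom node $J$ as well. Either $J$ is a single point, or each of its halves is free of knots or starts a lower segment. So (R1), (R2) and the induction hypothesis bound the cost on $J$.

In case (a), $J$ is determined by $I$, and (R1) and (R2) extend the bound to $I$ at an extra cost of at most $2d+2$. In case (b), the possible nodes $J$ satisfy (Z1) and (Z2). Condition (Z3) holds because $h$ and $r$ are both sizes of nodes in the segment. Lemma \ref{lem:zoom} then extends the bound to $I$ at constant extra cost. This proves the claim.

At the root, the claim says that every type costs $O(1)$. Lemma \ref{lem:union} gives one convex penalty with $\delta(\partial g(\theta))\lesssim\log\log(16n)$ on $\Theta(d,d_0,k)$. Since $k\le d$, Lemma \ref{lem:oracle} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:shape}, upper bound}\label{sec:proof2}

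\subsection{Proof outline}

Fix $\theta\in\Theta^*(d,k)$, generated by a spline $f$. Each entry of $D\theta$ is the integral of a B-spline against the positive measure $\mathrm df^{(d)}$. Hence $D\theta\ge0$, and
\[
Z\equiv\{\tau:(D\theta)_\tau>0\}\cup\{0,N\}
\]
has $O(k)$ points. The intervals between consecutive points of $Z$ are called \emph{gaps}.

Let $x_{\rho,j}$ attain the maximum in \eqref{eq:gstar}. If $\sum_\tau\chi_{\rho,j}(\tau)(D\theta)_\tau>0$, it is a weighted mean of points of $Z$ in the \emph{window} $[(j-1)\rho,(j+1)\rho]$. Otherwise every $x$ is a maximizer, and we choose a point of the window nearest to $Z$. Put
\[
W_\rho(t)\equiv\sum_j\chi_{\rho,j}(t)\Big\{5-\Big(\frac{t-x_{\rho,j}}{\rho}\Big)^2\Big\},\qquad W\equiv\sum_\rho\omega(\rho)W_\rho .
\]
Whenever $D\theta'\ge0$ we have $\lambda\ip{W}{D\theta'}\le g^*(\theta')$, with equality at $\theta'=\theta$. Consequently,
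\begin{equation}\label{eq:cert}
S\le\lambda W\text{ on }[1;N-1],\text{ with equality at the points of }Z\quad\Longrightarrow\quad D^\top S\in\partial g^*(\theta).
\end{equation}

The choice $S=\lambda W$ is too expensive, because $W$ has structure at every scale near a knot. We replace $W$ there by its Taylor polynomial of degree $d$. For $d\ge2$, this polynomial retains the downward parabolas of all the small scales, whereas each $W_\rho$ stays non-negative. The difference leaves a margin of order $\omega(r)$ at distance $r$. This is the margin that the noise needs, by the law of the iterated logarithm.

\subsection{Groundwork}

Each $W_\rho$ is non-negative, is supported in $[0,N]$, and satisfies $|W_\rho^{(i)}|\lesssim\rho^{-i}$ for $i\le d+1$. On $[\rho,N-2\rho]$ we have $\sum_j\chi_{\rho,j}=1$, and hence $W_\rho\ge1$.

Let $T_a\phi$ be the Taylor polynomial of degree $d$ of a function $\phi$ at $a$, and let $R_a\phi\equiv\phi-T_a\phi$. Suppose that $r\ge1$ and $|t-a|\le r$. Then $|W_\rho^{(d)}(t)-W_\rho^{(d)}(a)|\lesssim\rho^{-d}\min\{1,r/\rho\}$. Integrating from $a$ gives, for $i\le d$,
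\begin{equation}\label{eq:scale}
\omega(\rho)\,r^i\,|(R_aW_\rho)^{(i)}(t)|\lesssim\omega(r)\min\{\rho/r,\ r/\rho\}^{1/3}.
\end{equation}
Here the exponent $1/3$, in place of $1/2$, absorbs the iterated logarithm. Summing over dyadic $\rho$ gives
\begin{equation}\label{eq:holder}
r^i\,|(R_aW)^{(i)}(t)|\lesssim\omega(r).
\end{equation}

For an integer $t\in[0;N]\setminus Z$, let $a(t)$ be a nearest point of $Z$ and put $r(t)\equiv|t-a(t)|$. Let $\kappa$ be a large constant, chosen anew in this section. Call $t$ \emph{good} if $r(t)\ge\kappa$ and the distance from $a(t)$ to no point of $Z$ lies in $(r(t)/\kappa,\ \kappa r(t)]$.

\begin{lemma}\label{lem:margin}
If $\kappa=\kappa(d)$ is large enough, then $R_{a(t)}W(t)\ge c\,\omega(r(t))$ for every good $t$.
\end{lemma}

\begin{proof}
Write $a=a(t)$, $r=r(t)$ and $h=r/\kappa\ge1$. Constants in this proof do not depend on $\kappa$.

\textbf{(Case 1).} Suppose that $0$ or $N$ is within $h$ of $a$. The Taylor polynomial of $W$ at that endpoint vanishes. So \eqref{eq:holder} gives $|W^{(i)}(a)|\lesssim\omega(h)h^{-i}$, and therefore
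\[
|T_aW(t)|\lesssim\omega(h)\kappa^d\le\kappa^{-1/2}\omega(r).
\]
The point $t$ is at distance at least $r$ from both endpoints. Taking the dyadic $\rho\in(r/4,r/2]$ gives $W(t)\ge\omega(\rho)\gtrsim\omega(r)$. The claim follows for large $\kappa$.

\textbf{(Case 2).} Otherwise both endpoints are farther than $\kappa r$ from $a$. Let $\beta\ge8$ be a constant much smaller than $\kappa$. By \eqref{eq:scale}, the scales $\rho\notin[r/\beta,\beta r]$ contribute at most $C\beta^{-1/3}\omega(r)$ to $|R_aW(t)|$.

Fix $\rho\in[r/\beta,\beta r]$. Then $\sum_j\chi_{\rho,j}=1$ near both $a$ and $t$. If a window of scale $\rho$ contains $y\in\{a,t\}$, then
\begin{equation}\label{eq:center}
|y-x_{\rho,j}|\le|y-a|+h.
\end{equation}
Indeed, the window is within distance $r$ of $a$. Every point of $Z$ within distance $r$ of the window is within $\kappa r$ of $a$, and hence within $h$ of $a$. The point $x_{\rho,j}$ is either a mean of such points or the projection of one of them onto the window. Both possibilities give \eqref{eq:center}.

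Let $q(y)\equiv5-((y-a)/\rho)^2$. By \eqref{eq:center} at $y=a$, the $i$-th derivative of $W_\rho-q$ at $a$ is $O(h\rho^{-i-1})$. Since $d\ge2$, we have $T_aq=q$. Thus $T_aW_\rho(t)\le q(t)+C_\beta/\kappa$, where $C_\beta$ depends only on $d$ and $\beta$. By \eqref{eq:center} at $y=t$, and because $W_\rho\ge0$, we also have $W_\rho(t)\ge\max\{q(t),0\}-C_\beta/\kappa$. Therefore
\[
R_aW_\rho(t)\ge\big(r^2/\rho^2-5\big)_+-2C_\beta/\kappa .
\]
The first term is at least $11$ for the dyadic $\rho\in(r/8,r/4]$. Summing over all scales,
\[
R_aW(t)\ge\omega(r)\big\{c-C\beta^{-1/3}-C'_\beta/\kappa\big\}.
\]
Choose first $\beta$ and then $\kappa$.
\end{proof}

For dyadic $s$, a \emph{shell of size $s$} is a non-empty set consisting of all integers $t$ in one gap that have a given $a(t)$ and satisfy $r(t)\in[s,2s)$. A shell is \emph{bad} if some point in it is not good.

\begin{lemma}\label{lem:bad}
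There are $O(k)$ bad shells.
\end{lemma}

\begin{proof}
Each gap has $O(1)$ shells of size less than $\kappa$. For any other bad shell, with size $s$ and nearest point $a$, there is $a'\in Z$ with $|a-a'|\asymp s$.

Put $Z_1\equiv Z$. For dyadic $\rho$, let $Z_{2\rho}$ be a maximal subset of $Z_\rho$ with mutual distances at least $2\rho$. Every point of $Z$ is at distance less than $2\rho$ from $Z_\rho$. The \emph{rank} of a point is the supremum of those $\rho$ for which it belongs to $Z_\rho$.

Take the largest dyadic $\rho\le\max\{1,|a-a'|/4\}$. The points of $Z_\rho$ nearest to $a$ and to $a'$ are distinct, and they are at most $2|a-a'|$ apart. So one of them has rank between $\rho$ and $2|a-a'|$. Charge the shell to this point. Its rank is of order $s$, and it lies within $O(s)$ of the shell.

A given point is thus charged by shells of $O(1)$ sizes. Shells of the same size $s$ lie in different half-gaps, each of length at least $s$, so only $O(1)$ of them lie within $O(s)$ of the point. Each point of $Z$ is therefore charged $O(1)$ times.
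\end{proof}

\subsection{Main proof}

\begin{proof}[Proof of Theorem \ref{thm:shape} (upper bound)]
We use the inequality $\log\log(16s)\le\log\log(16n/k)+sk/n$, valid for $s\ge1$. It shows that any $O(k)$ numbers $s_i\ge1$ with sum $O(n)$ satisfy
\begin{equation}\label{eq:jensen}
\sum_i\log\log(16s_i)\lesssim k\log\log(16n/k).
\end{equation}

\textbf{(Step 1).} On a gap $[a,b]$ of length $\ell$, define
\[
H(t)\equiv\chi\Big(\frac{t-a}{\ell}\Big)T_aW(t)+\chi\Big(\frac{t-b}{\ell}\Big)T_bW(t).
\]
Put $H\equiv0$ outside $[0,N]$. The two weights sum to one. Inside the gap, $H$ equals $T_aW$ within $\ell/4$ of $a$ and equals $T_bW$ within $\ell/4$ of $b$. So $H$ is smooth and $H=W$ on $Z$.

Apply \eqref{eq:holder} to the polynomial $T_bW-T_aW=R_aW-R_bW$. This gives $|H^{(d+1)}|\lesssim\omega(\ell)\ell^{-d-1}$ on the gap, and so
\[
\int_a^b|H^{(d+1)}|^2\lesssim\log\log(16\ell).
\]
By \eqref{eq:holder} again, $|W(t)-H(t)|\lesssim\omega(r(t))$ at every integer $t$ inside the gap. If $t$ is good, then $\ell>\kappa r(t)$, so $W(t)-H(t)=R_{a(t)}W(t)\ge c\,\omega(r(t))$ by Lemma \ref{lem:margin}.

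\textbf{(Step 2).} For each bad shell, of size $s$, choose a smooth non-negative bump that equals a large constant multiple of $\omega(s)$ on the shell. We take it to vanish at distance more than $s/2$ from the convex hull of the shell, and to have $(d+1)$-th derivative $O(\omega(s)s^{-d-1})$. These bumps vanish on $Z$ and have bounded overlap. Let $S_0$ be $H$ minus their sum. Then
\begin{equation}\label{eq:S0}
S_0=W\text{ on }Z,\qquad W(t)-S_0(t)\ge c\,\omega(r(t))\quad\text{for }t\in[0;N]\setminus Z.
\end{equation}

The entries of $D^\top S_0$ are, up to sign, differences of $S_0$ of order $d+1$. These are averages of $S_0^{(d+1)}$ against integer translates of a B-spline, and the translates sum to one. The shell sizes in a gap of length $\ell$ sum to at most $2\ell$. Jensen's inequality, Lemma \ref{lem:bad} and \eqref{eq:jensen} therefore give
\begin{equation}\label{eq:energy}
\|D^\top S_0\|^2\le\int|S_0^{(d+1)}|^2\lesssim k\log\log(16n/k).
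\end{equation}

\textbf{(Step 3).} Let $E$ consist of the $z\in\R^n$ that vanish on $(N;n]$ and are orthogonal to polynomials on $(a;b]$ for every gap $[a,b]$. Its codimension is $O(k)$. Let $A$ consist of the $z\in E$ such that, in every gap and for every $i\in[1;b-a]$,
\[
|z_{a+1}+\dots+z_{a+i}|\vee|z_b+\dots+z_{b-i+1}|\le C_1\sqrt{i\log\log(16i)}.
\]
On one gap, the projection of $\eps$ onto $E$ differs from $\eps$ by a vector of mean squared norm at most $d+1$. By Cauchy--Schwarz and the law of the iterated logarithm, the conditions for one gap hold with probability at least $1/2$ when $C_1$ is large. The gaps are independent, so $\gamma_E(A)\ge2^{-|Z|}$.

Every $z\in E$ equals $D^\top S_z$, where, for $\tau$ in a gap $[a,b]$,
\[
S_z(\tau)=\sum_{i\in(\tau;b]}\binom{i-\tau-1}{d}z_i=(-1)^{d+1}\sum_{i\in(a;\tau]}\binom{\tau-i+d}{d}z_i .
\]
In particular, $S_z=0$ on $Z$. For $z\in A$, summation by parts in the shorter of the two sums gives $|S_z(\tau)|\le C_2\,\omega(r(\tau))$ off $Z$.

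Take $\lambda\ge C_2/c$, with $c$ as in \eqref{eq:S0}. Then $S=\lambda S_0+S_z$ satisfies the hypothesis of \eqref{eq:cert} for every $z\in A$. Hence $\lambda D^\top S_0+A\subset\partial g^*(\theta)$. By \eqref{eq:tal} and \eqref{eq:energy},
\[
\delta(\partial g^*(\theta))\lesssim k\log\log(16n/k).
\]
Since $g^*$ does not depend on $k$ or $\theta$, Lemma \ref{lem:oracle} completes the proof.
\end{proof}

\appendix

\section{Proof of lower bounds}\label{app:lower}

All our classes are closed under multiplication by positive scalars, so we may take $\sigma=1$. They increase with $k$, so we may also assume $k\le c_0n$ for any small fixed $c_0=c_0(d)$.

\subsection{A lower bound for nonexpansive estimators}

Consider $q$ disjoint blocks of $M$ consecutive coordinates, and let $U\equiv[M/3,2M/3]\cap\mathbb Z$. Suppose that a cone $\Theta$ contains the vectors
\[
\theta_\tau\equiv\bar\theta+\sum_{j=1}^q\psi_{j,\tau_j},\qquad\tau\in U^q.
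\]
Suppose also that, for some $\alpha\in\{0,1\}$ and a constant $h_0$, the following hold for all dyadic $h\in[h_0,M/100]$, whenever the indices lie in $U$.
\begin{itemize}
\item[(L1)] $\psi_{j,t+h}-\psi_{j,t}$ is supported in block $j$, and its entries are $O(h^\alpha)$.
\item[(L2)] $\psi_{j,t+h}-2\psi_{j,t}+\psi_{j,t-h}$ has $O(h)$ non-zero entries. Its norm $\nu_h$ does not depend on $j$ or $t$, and $\nu_h\asymp h^{\alpha+1/2}$.
\end{itemize}

\begin{lemma}\label{lem:lower}
If $M$ exceeds a large constant, every nonexpansive estimator has maximal risk at least $cq\log M$ over $\Theta$.
\end{lemma}

\begin{proof}
Let $T$ be nonexpansive with maximal risk $R<\infty$. For $\Lambda>0$, put
\[
s^\Lambda_\tau(z)\equiv\Lambda\theta_\tau+z-T(\Lambda\theta_\tau+z).
\]
Then $\E\|s_\tau^\Lambda(\eps)-\eps\|^2\le R$. Along a sequence $\Lambda\to\infty$, these finitely many functions converge weakly in $L^2(\gamma)$ to limits $s_\tau$ that obey the same bound. In particular, $b_\tau\equiv\E s_\tau(\eps)$ satisfies $\|b_\tau\|^2\le R$.

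The map $y\mapsto y-T(y)$ is monotone, so
\[
\ip{s^\Lambda_{\tau'}(z')-s^\Lambda_\tau(z)}{\theta_{\tau'}-\theta_\tau}\ge-\Lambda^{-1}\ip{s^\Lambda_{\tau'}(z')-s^\Lambda_\tau(z)}{z'-z}.
\]
The right side tends to zero in $L^1(\gamma\otimes\gamma)$. Hence the weak limit of the left side is non-negative for almost all $(z,z')$. Since $z$ and $z'$ vary independently, there is a number $w(\tau,\tau')$ such that, almost surely,
\begin{equation}\label{eq:sep}
\ip{s_\tau}{\theta_{\tau'}-\theta_\tau}\le w(\tau,\tau')\le\ip{s_{\tau'}}{\theta_{\tau'}-\theta_\tau}.
\end{equation}

Let $e_j$ be the $j$-th coordinate vector of $\mathbb Z^q$, and let $\|\cdot\|_j$ be the Euclidean norm on block $j$. Taking expectations in \eqref{eq:sep} and using (L1),
\begin{equation}\label{eq:w}
|w(\tau,\tau+he_j)|/\nu_h\lesssim\sqrt{M/h}\,\big(\|b_\tau\|_j+\|b_{\tau+he_j}\|_j\big).
\end{equation}
For $\tau_j\in[0.4M,0.6M]$, let $u_{j,h}$ be the second difference in (L2) at $t=\tau_j$, divided by $\nu_h$. Two applications of \eqref{eq:sep} give
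\[
\ip{s_\tau}{u_{j,h}}\le a_{j,h}(\tau)\equiv\frac{w(\tau,\tau+he_j)-w(\tau-he_j,\tau)}{\nu_h}.
\]

The unit vectors $u_{j,h}$ from different blocks are orthogonal. Within a block, $|\ip{u_{j,h}}{u_{j,h'}}|\lesssim\sqrt{h/h'}$ for $h\le h'$. So their Gram matrix has bounded norm. For $\xi\sim N(0,1)$, convexity in $a$ gives $\E(\xi-a)_+^2\ge\frac12-\sqrt{2/\pi}\,a$.

Choose $\zeta:\mathbb Z\to[0,1]$ that is supported in $[0.4M,0.6M]$, equals one on $[0.45M,0.55M]$, and has Lipschitz constant $20/M$. Then, for every $\tau$,
\[
CR\ge\sum_{j,h}\zeta(\tau_j)\,\E\ip{\eps-s_\tau(\eps)}{u_{j,h}}^2\ge\sum_{j,h}\zeta(\tau_j)\Big\{\frac12-\sqrt{2/\pi}\,a_{j,h}(\tau)\Big\}.
\]
Average over $\tau\in U^q$. The constant terms contribute at least $cq\log M$. Summation by parts in $\tau_j$ and \eqref{eq:w} give
\[
\big|\operatorname{avg}\zeta(\tau_j)a_{j,h}(\tau)\big|
=\Big|\operatorname{avg}\{\zeta(\tau_j)-\zeta(\tau_j+h)\}\frac{w(\tau,\tau+he_j)}{\nu_h}\Big|
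\lesssim\sqrt{h/M}\ \operatorname{avg}\|b_\tau\|_j .
\]
The sum of these bounds over $j$ and dyadic $h$ is $O(\sqrt{qR})$. Thus $R+\sqrt{qR}\gtrsim q\log M$, which proves the lemma for large $M$.
\end{proof}

\subsection{Lower bound in Section \ref{sec:noshape}}

\begin{proof}[Proof of Proposition \ref{prop:noshape}]
For $k>k_0$ the claim follows from \eqref{eq:SHH}. Otherwise $k\le d+2$, and we need a lower bound of order $\log n$. We apply Lemma \ref{lem:lower} with $q=1$, $M=n$ and $\bar\theta=0$. For $d=0$, take $\psi_{1,t}(i)\equiv\mathbf 1\{i>t\}$ and $\alpha=0$.

Let $d\ge1$. Since $(k-1)(d-d_0)\ge d$, we can choose $d$ points from $(d+1)\cdot[0;k-2]$, using each at most $d-d_0$ times. Take the divided difference of $y\mapsto(i-t-y)_+^d$ at these points. As a function of $i$, it is a $(d,d_0,k)$-spline. By the Hermite--Genocchi formula, it is a non-zero constant multiple of
\[
\psi_{1,t}(i)\equiv\E(i-t-\eta)_+,
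\]
for a random variable $\eta\in[0,d(d+1)]$ whose law does not depend on $t$. The second difference in (L2) is $\E(h-|i-t-\eta|)_+$. So (L1) and (L2) hold with $\alpha=1$.
\end{proof}

\subsection{Lower bounds in Section \ref{sec:shape}}

\begin{proof}[Proof of Proposition \ref{prop:shape}]
For $k=2$, the families $\mathbf 1\{i>t\}$ and $(i-t)_+$ from the last proof already satisfy the shape constraints. For $k\ge3$, take $q\equiv\lfloor(k-1)/2\rfloor$ blocks $((j-1)M;jM]$ with $M\equiv\lfloor n/(2q)\rfloor$.

For $d=0$, put $\bar\theta\equiv0$ and $\psi_{j,t}(i)\equiv\mathbf 1\{i>(j-1)M+t\}$. For $d=1$, let $\psi_{j,t}$ vanish outside block $j$, and put
\[
\psi_{j,t}\big((j-1)M+y\big)\equiv(y-t)_+-y(1-t/M)\quad(0\le y\le M),\qquad
\bar\theta_i\equiv2\sum_{j=1}^q(i-jM)_+ .
\]
The slopes of $\psi_{j,t}$ lie in $[-1,1]$, so each $\theta_\tau$ is convex, with at most $2q\le k-1$ knots. In both cases (L1) and (L2) hold with $\alpha=d$, and Lemma \ref{lem:lower} applies.
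\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:shape} (lower bound)]
By \cite[Theorem 3.4]{SHH}, the minimax risk over $\Theta^*(d,2)$ is at least $c\log\log(16n)$. This settles $k\le d+2$. Otherwise take $q\equiv\lfloor(k-1)/(d+2)\rfloor$ blocks of length $M\equiv\lfloor n/q\rfloor$.

In each block fix the knots $b_i\equiv b+i(d+1)$ for $i\in[0;d]$, where $b$ is a middle point of the block. The polynomials $(t-b_i)^d$ form a basis. So for $h\in[d+1;\lfloor M/4\rfloor]$ there are coefficients $c_i=O(h^d)$ such that
\[
\phi_h(t)\equiv(t-b+h)_+^d-\sum_{i=0}^dc_i(t-b_i)_+^d
\]
vanishes for $t\ge b_d$. This vector has $O(h)$ non-zero entries, each $O(h^d)$, and its norm is of order $h^{d+1/2}$. The normalized vectors for $h\le h'$ have inner product $O(\sqrt{h/h'})$. Letting $h$ run over the powers of a large integer gives $\asymp\log M$ unit vectors at mutual distance at least one.

Choose one of these vectors uniformly and independently in each block, and multiply it by $c\sqrt{\log\log M}$. Add a fixed spline with sufficiently large positive coefficients at all the fixed knots. The coefficient at each moving knot is positive, so the result lies in $\Theta^*(d,k)$. For small $c$, Fano's inequality shows that the Bayes risk in each block is at least of order $\log\log M$. The blocks are independent, so these risks add.
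\end{proof}

\section{Proof of Lemma \ref{lem:union}}\label{app:union}

The first step adapts the transport proof of the Brunn--Minkowski inequality \cite{McCann}. Let $\varphi$ be the standard Gaussian density, and let $A$ be closed and convex with $\gamma(A)>0$. The Brenier map $T$ from $\gamma$ to $\gamma(\cdot\mid A)$ is the gradient of a convex function. It is $1$-Lipschitz \cite{Caf}, and it satisfies $\gamma(A)\varphi(z)=\varphi(T(z))\det\nabla T(z)$ almost everywhere \cite{McCann}.

\begin{lemma}\label{lem:BM}
For such $A$ and every non-empty closed convex $B$,
\[
\gamma(\tfrac12A+B)\ge\gamma(A)\exp\big\{\tfrac14\delta(A)-\tfrac32\delta(B)\big\}.
\]
\end{lemma}

\begin{proof}
Let $P$ be the projection onto $2B$, and put $H\equiv\nabla T$ and $G\equiv\nabla P$. Almost everywhere, $H\succ0$ and $0\preceq G\preceq I$. The map $\Phi\equiv(T+P)/2$ takes values in $\frac12A+B$. It is the Lipschitz gradient of a convex function, so almost every point has at most one preimage. With all maps evaluated at $\eps$, the area formula and Jensen's inequality give
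\[
\log\frac{\gamma(\frac12A+B)}{\gamma(A)}\ge\E\Big[\frac{\|T\|^2-\|\Phi\|^2}{2}+\log\det\frac{H+G}{2}-\log\det H\Big].
\]
By convexity of the squared norm and Gaussian integration by parts,
\[
\E\,\frac{\|T\|^2-\|\Phi\|^2}{2}\ge\frac14\E\|T-\eps\|^2-\frac14\E\|P-\eps\|^2+\frac12\E\tr(H-G).
\]

We claim that
\[
\log\det\frac{H+G}{2}-\log\det H+\frac12\tr(H-G)+(\log2)\tr(I-G)\ge0 .
\]
The left side is concave in $G$, so it suffices to treat an orthogonal projection $G$. Let $\Sigma$ be the Schur complement in $H$ of the block on $\ker G$, and let $s_i$ be its eigenvalues. Then $\det(H+G)/\det H=\det(I+\Sigma^{-1})$ and $\tr H\ge\tr\Sigma$. The left side is therefore at least
\[
\sum_i\Big\{\log\frac{1+1/s_i}{2}+\frac{s_i-1}{2}\Big\}\ge\frac12\sum_i(s_i-1-\log s_i)\ge0 .
\]

Since $\E\|T-\eps\|^2\ge\delta(A)$, we obtain
\[
\log\frac{\gamma(\frac12A+B)}{\gamma(A)}\ge\frac14\delta(A)-\frac14\E\|P-\eps\|^2-(\log2)\,\E\tr(I-G).
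\]
Finally, convexity gives $\dist^2(2\eps,2B)\ge\|\eps-P\|^2+2\ip{\eps-P}{\eps}$. Hence $\E\|P-\eps\|^2+2\E\tr(I-G)\le4\delta(B)$. As $2\log2<3/2$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:union}]
Put $R'\equiv6R+4\log M$. For $F\subset\Theta$, $w\in\R^F$ and $\theta\in F$, define the cell
\[
C_\theta^F(w)\equiv\big\{z:\ \ip{z}{\theta'-\theta}\le w(\theta')-w(\theta)\ \text{ for all }\theta'\in F\big\}.
\]

\textbf{(Step 1).} Let $F$ be finite, and let $p$ be a strictly positive probability vector on $F$. Partition $F$ into $M'\le M$ non-empty sets $F_m\subset\Theta_m$, and put $\pi_\theta\equiv p_\theta/(M'p(F_m))$ for $\theta\in F_m$. As in \cite{AHA}, minimize
\[
w\mapsto\E\max_{\theta\in F}\{\ip{\eps}{\theta}-w(\theta)\}+\sum_\theta\pi_\theta w(\theta).
\]
This function is coercive modulo constants, and its partial derivatives are $\pi_\theta-\gamma(C^F_\theta(w))$. So at a minimizer the cells $C_\theta$ have measures $\pi_\theta$.

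For distinct $\theta,\theta'\in F_m$, the sets $\frac12C_\theta+\partial g_m(\theta)$ and $\frac12C_{\theta'}+\partial g_m(\theta')$ are separated by a hyperplane normal to $\theta-\theta'$. Hence the Gaussian measures of these sets sum to at most one over $F_m$. By Lemma \ref{lem:BM},
\[
\sum_{\theta\in F_m}\frac{p_\theta}{p(F_m)}\,e^{\delta(C_\theta)/4}\le Me^{3R/2}.
\]
Jensen's inequality and summation over $m$ give $\sum_{\theta\in F}p_\theta\,\delta(C_\theta)\le R'$.

\textbf{(Step 2).} The constraints that define a cell are jointly linear in $(z,w)$, so $w\mapsto\delta(C_\theta^F(w))$ is convex. The vectors $x\in\R^F$ that dominate $(\delta(C^F_\theta(w)))_{\theta\in F}$ for some $w$ thus form a non-empty, convex, upward closed set.

Let $\eta\in(0,1)$, and suppose that this set omitted the constant vector $R'+\eta$. Separation would give a probability vector $p$ with $\ip{p}{x}\ge R'+\eta$ on the set. Mixing $p$ with a small multiple of the uniform vector would contradict Step 1. So some $w$ satisfies
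\begin{equation}\label{eq:finite}
\delta(C_\theta^F(w))\le R'+\eta\qquad\text{for all }\theta\in F.
\end{equation}

\textbf{(Step 3).} By Jensen's inequality, each cell in \eqref{eq:finite} contains a point of norm at most $\sqrt{R'+1}$. So $w$ is Lipschitz with this constant. Fix $\theta_\circ\in\Theta$, include it in every $F$, normalize $w(\theta_\circ)=0$, and extend $w$ by zero to $\Theta$. Then $w$ lies in a fixed product of compact intervals.

In this product, \eqref{eq:finite} is a closed condition, by Fatou's lemma. Cells shrink as $F$ grows, so these conditions have the finite intersection property. Hence a single $w$ satisfies \eqref{eq:finite} for all finite $F$ and all $\eta$.

By the Lindel\"of property, $C_\theta^\Theta(w)$ is the intersection of countably many of its defining half-spaces. Monotone convergence gives $\delta(C_\theta^\Theta(w))\le R'$. Finally, let $g$ be the supremum of the affine functions $w(\theta)+\ip{z}{\cdot-\theta}$ over $\theta\in\Theta$ and $z\in C_\theta^\Theta(w)$. Then $g$ is a convex penalty, $g=w$ on $\Theta$, and $\partial g(\theta)\supset C_\theta^\Theta(w)$.
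\end{proof}

\end{document}
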